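\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Color Bregman Iteration without a Source Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The color Bregman iteration of Moeller, Brinkmann, Burger and Seybold reconstructs a multichannel image by averaging subgradients across channels. Its convergence theorem assumes symmetric weights and the existence of a stationary solution, which is a source condition. We remove both assumptions for the primal-dual form of the iteration, which is the original method when all channels share one forward operator. For a convex regularization with the usual coercivity and any primitive row-stochastic weight matrix, it suffices that a weighted mean of the data is attained by an image of finite energy. The reconstructed data then converge in norm, the values of the regularization converge, and for injective operators the images converge weak-$*$. The condition is also necessary for the residual to vanish with bounded energy. We obtain an error estimate of sharp order and, for sufficiently large thresholds, a convergent discrepancy principle.

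We also answer two open convergence questions in the negative. The original iteration with channel-dependent operators can cycle on clean data. For injective operators in finite dimensions, it recovers all images with a joint subgradient, for every regularizing norm, exactly when the Gram matrices are proportional. The infimal convolution iteration, started with the standard denoising step, fails to converge on an open set of clean data for total variation denoising with two channels and three pixels.
\end{abstract}

\noindent\textbf{AMS:} 47A52, 65J22, 68U10, 90C25

\section{Introduction}

Variational methods recover an image from indirect data by balancing a fidelity term against a convex regularization $J$, such as the total variation (TV). The Bregman iteration of Osher et al.\ \cite{OBGXY} reduces the resulting loss of contrast by carrying a subgradient of $J$ from one step to the next (cf.\ \cite{BB}). For a single channel its convergence is well understood. In particular, a source condition is needed for error estimates, but not for convergence itself (cf.\ \cite{FS,FLR}).

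For $M$ channels with equations $K_iu_i=f_i$, Moeller, Brinkmann, Burger and Seybold \cite{MBBS} encourage common edges by mixing the subgradients with a weight matrix $W=(w_{ij})$. With $K=\operatorname{diag}(K_i)$, and with the fidelity weight absorbed into $K$ and $f$, their color Bregman iteration reads
\begin{equation}\label{eq:orig}
p^{k+1}=Wp^k+K^*(f-Ku^{k+1}),\qquad p_i^{k+1}\in\partial J(u_i^{k+1}).
\end{equation}
Their analysis concerns the primal-dual form
\begin{equation}\label{eq:pd}
q^{k+1}=Wq^k+f-Ku^{k+1},\qquad K_i^*q_i^{k+1}\in\partial J(u_i^{k+1}).
\end{equation}
The two schemes agree if all $K_i$ are equal and $p^0=K^*q^0$. Their main result \cite[Theorem 5.6 and Corollary 5.7]{MBBS} assumes that $W$ is symmetric and that \eqref{eq:pd} has a stationary solution. It gives convergence along subsequences, stationarity of the limits if the $K_i^*$ are compact, and the rate $O(k^{-1/2})$ for the residual
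\begin{equation}\label{eq:res}
r^k=(W-I)q^k+f-Ku^k=W(q^k-q^{k-1}).
\end{equation}

General splitting theory improves part of this. For symmetric weights, \eqref{eq:pd} is a proximal gradient method for a dual functional. Hence the whole dual sequence converges weakly \cite{BC}, and the residual is $o(1/k)$ by a result of Davis and Yin \cite{DY}. These statements still need a stationary solution, which does not exist even for TV denoising of a linear ramp on an interval. Rasch, Brinkmann and Burger \cite[Remark 4]{RBB} leave convergence for asymmetric weights and for different operators as an open problem. Convergence of a variant based on infimal convolutions is the first open question of \cite{MBBS}, and it is also left open in \cite{RBB}.

Our main result, Theorem \ref{thm:main}, proves convergence of \eqref{eq:pd} without a stationary solution. It holds for every primitive row-stochastic $W$, under the standard assumptions on $J$ and $K_i$ listed in section \ref{sec:schemes}. If $\pi$ is the invariant distribution of $W$, the only condition on the data is
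\begin{equation}\label{eq:att}
\sum_i\pi_if_i=\sum_i\pi_iK_iv_i\qquad\text{for some } v_i \text{ with } J(v_i)<\infty .
\end{equation}
For TV denoising this says that one gray value average of the data has bounded variation. The individual channels need only lie in $L^2$. The dual iterates may tend to infinity, and yet $Ku^k$ and $J(u_i^k)$ converge. Condition \eqref{eq:att} is also necessary for $r^k\to0$ with $Ku^k$ and $J(u_i^k)$ bounded.

We borrow two devices from the proximal point method. The first is comparison with an arbitrary dual element, as in G\"uler \cite{G} and, for proximal gradient steps, in \cite{BT}. Frick and Scherzer \cite{FS} applied it to the single-channel Bregman iteration. The second is weighting a descent inequality by the iteration number (cf.\ \cite{BL,DY}). For nonsymmetric weights the scheme is no longer a descent method for a dual functional, and we have to control the resulting defect without a fixed point to compare with.

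Section \ref{sec:nutshell} shows by an example why the single-channel residual estimate does not carry over. In section \ref{sec:color} we construct the limit of the iteration, and in section \ref{sec:conv} we prove convergence for clean and noisy data. Section \ref{sec:variants} treats \eqref{eq:orig} with different operators and the infimal convolution scheme. Section \ref{sec:concl} collects the remaining questions.

We use the following notation.
\begin{itemize}
\item As in \cite{MBBS}, $u_i^k(j)$ is pixel $j$ of channel $i$ at step $k$. For $p\in\partial J(u)$ we write $D_J^p(v,u)=J(v)-J(u)-\langle p,v-u\rangle$.
\item The positive vector $\pi$ satisfies $\pi^TW=\pi^T$ and $\sum_i\pi_i=1$. Multichannel data carry the inner product $\langle x,y\rangle=\sum_i\pi_i\langle x_i,y_i\rangle$, and $\cJ(u)=\sum_i\pi_iJ(u_i)$.
\item The orthogonal projection $P$ replaces each channel by the mean $\sum_j\pi_jx_j$, and $Q=I-P$.
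\end{itemize}

\section{The Difficulty in a Nutshell: Discrete 1d TV}\label{sec:nutshell}

Consider denoising in $\R^N$, so $K=I$, with $J(u)=\|Du\|_1$, $Du(j)=u(j+1)-u(j)$ and $q^0=0$. For one channel, $\|u^n-f\|^2\le 2J(f)/n$ by \cite{OBGXY}. One might expect a similar bound for several channels with a joint subgradient. In fact the factor $2/n$ cannot be replaced by any null sequence independent of $N$ and $f$.

\begin{proposition}\label{prop:lower}
Let $M\ge2$ and let $W$ be primitive and row-stochastic. There is $c=c(W)>0$ with the following property. For every sufficiently large $n$ there are $N$ and data $f$ whose channels have a joint subgradient $\bar p\ne0$ such that, with $\bar q=(\bar p,\dots,\bar p)$,
\[
\|u^n-f\|^2\ge c\,\cJ(f),\qquad
\sum_i\pi_iD_J^{q_i^n}(f_i,u_i^n)\ge\frac{\cJ(f)}2\ge\frac{\|\bar q\|^2}{32n},\qquad
\|r^n\|\ge\frac{\|\bar q\|}{8n}.
\]
\end{proposition}

\begin{proof}
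Fix $0\ne\sigma\in[-1,1]^M$ with $\sum_i\pi_i\sigma_i=0$. By primitivity, $\beta=\sup_k\|\sum_{l<k}W^l\sigma\|_\infty$ is finite. Let $N$ be the largest even integer with $\beta N^2\le8n$, and set
\[
g(j)=(-1)^j,\qquad h(j)=j-\tfrac{N+1}2,\qquad f_i=\tfrac1{4n}(g+\sigma_ih).
\]
Since $|Dg|=2$ and $Dh=1$, the vector $\bar p=D^T\sign(Dg)$ is a joint subgradient. We have $\|\bar q\|^2\le4N$ and $\cJ(f)=(N-1)/(2n)\ge\|\bar q\|^2/(16n)$.

A vector lies in $\partial J(0)$ exactly when its entries sum to zero and its partial sums have modulus at most one. The partial sums of $g$ and $h$ are bounded by $1$ and $N^2/8$. Thus all channels of $\sum_{l<k}W^lf$ lie in $\frac12\partial J(0)$ for $k\le n$. By induction these sums are the iterates $q^k$, and $u^k=0$ for $1\le k\le n$. This gives $D_J^{q_i^n}(f_i,u_i^n)\ge\frac12J(f_i)$. Moreover,
\[
\|u^n-f\|^2\ge\|Qf\|^2=\frac{N(N^2-1)}{192n^2}\sum_i\pi_i\sigma_i^2\ge c\,\cJ(f),
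\]
because $N^2/n\to8/\beta$. Finally, $\|r^n\|\ge\|Pr^n\|=\|Pf\|=\sqrt N/(4n)$.
\end{proof}

The example reflects two time scales. The mean $Pq^k$ accumulates residuals, whereas $Qq^k$ forgets them at a geometric rate. Our analysis therefore lets $Pq^k$ grow and controls $Qq^k$ separately.

\section{Color Bregman Iterations}\label{sec:color}

\subsection{Assumptions and Well-Definedness}\label{sec:schemes}

Throughout sections \ref{sec:color} and \ref{sec:conv} we assume the following.
\begin{itemize}
\item[(A1)] $\cU$ is the dual of a real Banach space $\mathcal V$, $\cY$ is a real Hilbert space, and each $K_i:\cU\to\cY$ is the adjoint of a bounded operator $K_i^*:\cY\to\mathcal V$.
\item[(A2)] $J:\cU\to[0,\infty]$ is proper, convex and weak-$*$ lower semicontinuous. Each functional $\|K_i\cdot\|^2+J$ has bounded sublevel sets.
\item[(A3)] $W$ has nonnegative entries and unit row sums. It is primitive, that is, some power of $W$ has positive entries.
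\end{itemize}
Neither homogeneity of $J$ nor compactness of the $K_i$ is required. The initial value $q^0\in\cH:=\cY^M$ is arbitrary.

We have $WP=PW=P$, and $\|W\|\le1$ by Jensen's inequality. Irreducibility gives $\mu=\mu(W)>0$ with
\begin{equation}\label{eq:gap}
\langle(I-W)x,x\rangle=\tfrac12\sum_{i,j}\pi_iw_{ij}\|x_i-x_j\|^2\ge\mu\|Qx\|^2 .
\end{equation}
By the Perron--Frobenius theorem, $\Gamma=\sum_{l\ge0}\|W^lQ\|$ is finite. Young's convolution inequality therefore shows, for $b^k\in Q\cH$, that
\begin{equation}\label{eq:young}
a^0=b^0,\quad a^k=Wa^{k-1}+b^k\qquad\Longrightarrow\qquad
\sum_{k=0}^n\|a^k\|^2\le\Gamma^2\sum_{k=0}^n\|b^k\|^2 .
\end{equation}

\begin{remark}
Primitivity cannot be weakened to irreducibility. In the setting of section \ref{sec:nutshell}, take $f=0$ and $q_i^0\in\partial J(0)$. Then $r^k=W^k(W-I)q^0$, which need not tend to zero if $W$ is periodic. For the same reason, the eigenvalue $-1$ has to be excluded in \cite{MBBS}. All other matrices considered in the analysis there satisfy (A3).
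\end{remark}

We transfer the regularization to the data space by setting
\[
G_i(y_i)=\inf\{J(v):K_iv=y_i\},\qquad G(y)=\sum_i\pi_iG_i(y_i).
\]
In the weighted inner product, $\partial G(y)$ is the product of the sets $\partial G_i(y_i)$.

\begin{lemma}\label{lem:G}
Each $G_i$ is proper, convex and lower semicontinuous, and the infimum is attained when finite. Moreover,
\begin{equation}\label{eq:transfer}
K_i^*q_i\in\partial J(u_i)\quad\Longleftrightarrow\quad
J(u_i)=G_i(K_iu_i)\ \text{ and }\ q_i\in\partial G_i(K_iu_i).
\end{equation}
The iterates \eqref{eq:pd} exist, and $q^k$ and $Ku^k$ are unique for $k\ge1$.
\end{lemma}

\begin{proof}
The sets $\{v:J(v)\le s,\ \|K_iv\|\le t\}$ are weak-$*$ compact, and $K_i$ is weak-$*$ to weak continuous. This gives attainment and lower semicontinuity. Properness and convexity are inherited from $J$. Both sides of \eqref{eq:transfer} say that $u_i$ minimizes $J-\langle q_i,K_i\cdot\rangle$. Hence \eqref{eq:pd} amounts to $Ku^{k+1}=\prox_G(Wq^k+f)$ together with $J(u_i^{k+1})=G_i(K_iu_i^{k+1})$.
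\end{proof}

\subsection{Generalized Stationary Solutions}

A \emph{stationary solution} is a pair $(u,q)$ with $(I-W)q=f-Ku$ and $K_i^*q_i\in\partial J(u_i)$. Its mean $Pq$ acts as a Lagrange multiplier for the constraint $PKu=Pf$. We eliminate this multiplier, since it may not exist. We call $f$ \emph{attainable in the mean} if \eqref{eq:att} holds. This is clearly the case whenever a stationary solution exists.

\begin{proposition}\label{prop:limit}
If $f$ is attainable in the mean, there is exactly one pair $(\bar y,\bar d)\in\cH\times Q\cH$ with $G(\bar y)<\infty$ and
\begin{equation}\label{eq:vi}
(I-W)\bar d=f-\bar y,\qquad
G(y)\ge G(\bar y)+\langle\bar d,y-\bar y\rangle\quad\text{whenever }Py=Pf .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:gap}, $I-W$ has a bounded inverse $S$ on $Q\cH$, and $\langle Sv,v\rangle\ge\mu\|Sv\|^2\ge\frac\mu4\|v\|^2$. The functional $g(v)=G(f+v)$ is proper, convex and lower semicontinuous on $Q\cH$. Conditions \eqref{eq:vi} say that $\bar y=f+v$ and $\bar d=-Sv\in\partial g(v)$ for some $v\in Q\cH$. For any $t>0$, this inclusion is equivalent to $v=\prox_{tg}(v-tSv)$. For small $t$ the right-hand side is a strict contraction.
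\end{proof}

We call $\bar u$ a \emph{generalized stationary solution} if $K\bar u=\bar y$ and $J(\bar u_i)=G_i(\bar y_i)$ for all $i$. Such a $\bar u$ exists by Lemma \ref{lem:G}, and it is unique if the $K_i$ are injective. We measure errors by the nonnegative, convex, lower semicontinuous functionals
\[
\Psi(q)=G^*(q)+G(\bar y)-\langle q,\bar y\rangle,\qquad
\Phi(q)=\Psi(q)+\tfrac12\|Qq-\bar d\|^2 .
\]
If $p_i=K_i^*q_i\in\partial J(u_i)$ for all $i$, then \eqref{eq:transfer} shows that $\Psi$ is an averaged Bregman distance:
\begin{equation}\label{eq:breg}
\Psi(q)=G(\bar y)-G(Ku)+\langle q,Ku-\bar y\rangle=\sum_i\pi_iD_J^{p_i}(\bar u_i,u_i).
\end{equation}

\begin{proposition}\label{prop:inf}
Let $f$ be attainable in the mean. Then $\inf\Phi=0$. A pair $(u,q)$ is stationary if and only if $u$ is a generalized stationary solution and $\Phi(q)=0$.
\end{proposition}

\begin{proof}
Set $F(e)=G(\bar y+e)-G(\bar y)-\langle\bar d,e\rangle+\frac12\|Qe\|^2$. For $t>0$ let $e_t$ minimize $F(e)+\frac t2\|Pe\|^2$. Comparing with $e=0$ and using $G\ge0$, we get
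\[
\|Qe_t-\bar d\|^2+t\|Pe_t\|^2\le2G(\bar y)+\|\bar d\|^2 .
\]
Along a sequence $t\to\infty$, therefore, $e_t$ converges weakly to some $e$ with $Pe=0$. By \eqref{eq:vi}, $\liminf F(e_t)\ge F(e)\ge0$. Optimality gives $q_t:=\bar d-Qe_t-tPe_t\in\partial G(\bar y+e_t)$, and Fenchel's equality yields
\[
0\le\Phi(q_t)=-F(e_t)-t\|Pe_t\|^2 .
\]
Thus $\Phi(q_t)\to0$ along this sequence.

If $(u,q)$ is stationary, then $(Ku,Qq)$ solves \eqref{eq:vi} and so equals $(\bar y,\bar d)$. The equation $\Phi(q)=0$ means that $q\in\partial G(\bar y)$ and $Qq=\bar d$. Both directions of the last assertion now follow from \eqref{eq:transfer} and \eqref{eq:vi}.
\end{proof}

The source condition of \cite{MBBS} is thus the additional requirement that $\Phi$ attains its infimum.

\section{Convergence Analysis}\label{sec:conv}

Unless stated otherwise, $f$ is attainable in the mean and $C$ denotes constants depending only on $W$.

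\subsection{Auxiliary Estimates}

To cover noisy data as well, we run \eqref{eq:pd} with data $f+\nu$, where $\|\nu\|\le\eta$. The quantities $\bar y$, $\bar d$, $\Psi$ and $\Phi$ still refer to $f$. Put
\[
x^k=q^k-\bar d,\qquad e^k=Ku^k-\bar y,\qquad \delta^k=q^k-q^{k-1},
\]
and let $\psi(x)=\Psi(x+\bar d)$ and $\varphi(x)=\Phi(x+\bar d)=\psi(x)+\frac12\|Qx\|^2$. By \eqref{eq:transfer} and \eqref{eq:vi}, the iteration becomes
\begin{equation}\label{eq:normal}
x^k+e^k=Wx^{k-1}+\nu,\qquad e^k\in\partial\psi(x^k)\qquad(k\ge1).
\end{equation}
In particular,
\begin{equation}\label{eq:e}
e^k=\nu-\delta^k-(I-W)x^{k-1}=\nu-W\delta^k-(I-W)x^k .
\end{equation}
Fix $n\ge1$ and any $z$ with $\varphi(z)<\infty$, and define
\[
R=\|x^0-z\|^2+n\varphi(z)+n^2\eta^2 .
\]
We first bound the errors on average.

\begin{proposition}\label{prop:first}
We have $\displaystyle\max_{0\le k\le n}\|x^k-z\|^2+\sum_{k=1}^n\varphi(x^k)\le CR$.
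\end{proposition}

\begin{proof}
Let $h_k=\|x^k-Pz\|^2$. Subtracting $Pz=WPz$ in \eqref{eq:normal} and taking squared norms gives
\[
h_k+2\langle e^k,x^k-Pz\rangle+\|e^k\|^2\le(1+\tfrac1n)h_{k-1}+(n+1)\eta^2 .
\]
By the subgradient inequality,
\[
\langle e^k,x^k-Pz\rangle=\langle e^k,x^k-z\rangle+\langle e^k,Qz\rangle
\ge\psi(x^k)-\psi(z)-\tfrac14\|e^k\|^2-\|Qz\|^2 .
\]
Consequently,
\[
h_k+2\psi(x^k)+\tfrac12\|e^k\|^2\le(1+\tfrac1n)h_{k-1}+4R/n .
\]
Since $h_0\le4R$ and $(1+\frac1n)^n\le3$, we obtain $h_k\le24R$ for $k\le n$. This bounds $\|x^k-z\|^2$, because $\|Qz\|^2\le2R$. Summation then gives
\[
\sum_{k=1}^n\big(\psi(x^k)+\|e^k\|^2\big)\le CR .
\]
Finally, $Qx^k=WQx^{k-1}+Q(\nu-e^k)$ and $\|Qx^0\|^2\le h_0$. Hence \eqref{eq:young} yields $\sum_{k=0}^n\|Qx^k\|^2\le CR$.
\end{proof}

The next estimate passes to the last iterate. The point is that the defect in the descent inequality involves the iterates only through $Qx^k$, and not through their possibly unbounded means.

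\begin{proposition}\label{prop:second}
There is $C_0=C_0(W)>0$ such that
\[
n\varphi(x^n)+n\|e^n\|^2+n^2\|\delta^n\|^2\le C_0R .
\]
\end{proposition}

\begin{proof}
Let $T=\sum_{k=1}^nk\|\delta^k\|^2$. For $k\ge1$, \eqref{eq:normal} gives $\delta^{k+1}+(e^{k+1}-e^k)=W\delta^k$. Monotonicity of $\partial\psi$ implies
\[
\|\delta^{k+1}\|^2+\|e^{k+1}-e^k\|^2\le\|\delta^k\|^2 .
\]
Multiplying by $k^2$ and summing, we find
\begin{equation}\label{eq:T}
n^2\|\delta^n\|^2+\sum_{k=1}^{n-1}k^2\|e^{k+1}-e^k\|^2\le\sum_{k=1}^n(2k-1)\|\delta^k\|^2\le2T .
\end{equation}
The sequence $a^k=kQ\delta^{k+1}$ satisfies $a^0=0$ and
\[
a^k=Wa^{k-1}+Q\big(W\delta^k-k(e^{k+1}-e^k)\big).
\]
By \eqref{eq:young} and \eqref{eq:T},
\begin{equation}\label{eq:chroma}
\sum_{k=1}^{n-1}k^2\|Q\delta^{k+1}\|^2\le6\Gamma^2T .
\end{equation}

By convexity, $\varphi(x^{k+1})-\varphi(x^k)\le\langle e^{k+1}+Qx^{k+1},\delta^{k+1}\rangle$. We insert the first identity in \eqref{eq:e} and use $I-W=Q(I-W)Q$ to obtain
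\[
\varphi(x^{k+1})-\varphi(x^k)+\tfrac12\|\delta^{k+1}\|^2
\le\tfrac12\eta^2+\big(2\|Qx^k\|+\|Qx^{k+1}\|\big)\|Q\delta^{k+1}\| .
\]
Multiply by $k$ and sum over $1\le k\le n-1$. The Cauchy--Schwarz inequality and \eqref{eq:chroma} give
\[
n\varphi(x^n)+\frac12\sum_{k=1}^{n-1}k\|\delta^{k+1}\|^2
\le\sum_{k=1}^n\varphi(x^k)+\frac{n^2\eta^2}4+3\Gamma\sqrt{6T}\Big(\sum_{k=1}^n\|Qx^k\|^2\Big)^{1/2}.
\]
Now $T\le\|\delta^1\|^2+2\sum_{k=1}^{n-1}k\|\delta^{k+1}\|^2$. Proposition \ref{prop:first} bounds $\|\delta^1\|^2$, as well as the two sums on the right of the last display, by $CR$. Therefore
\[
n\varphi(x^n)+\tfrac14T\le CR+C\sqrt{RT},
\]
and so $n\varphi(x^n)+T\le CR$. The bound for $\delta^n$ follows from \eqref{eq:T}. The bound for $e^n$ follows from \eqref{eq:e}, which gives $\|e^n\|\le\eta+\|\delta^n\|+2\|Qx^n\|$.
\end{proof}

The following lemma turns such estimates into convergence of the images.

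\begin{lemma}\label{lem:primal}
Let $(u^l,q^l)$ be any sequence with $K_i^*q_i^l\in\partial J(u_i^l)$ and
\[
\Phi(q^l)\to0,\qquad Ku^l\to\bar y,\qquad \|q^l\|\,\|P(Ku^l-\bar y)\|\to0 .
\]
Then $J(u_i^l)\to G_i(\bar y_i)$ for each $i$. The sequence $(u^l)$ is bounded, and all its weak-$*$ cluster points are generalized stationary solutions.
\end{lemma}

\begin{proof}
Since $Qq^l\to\bar d$, we have
\[
|\langle q^l,Ku^l-\bar y\rangle|\le\|q^l\|\,\|P(Ku^l-\bar y)\|+\|Qq^l\|\,\|Ku^l-\bar y\|\to0 .
\]
Thus $G(Ku^l)\to G(\bar y)$ by \eqref{eq:breg}. Each summand of $G$ is lower semicontinuous, so each converges separately. This means $J(u_i^l)=G_i(K_iu_i^l)\to G_i(\bar y_i)$. Boundedness follows from (A2). A cluster point $u$ satisfies $Ku=\bar y$ and $J(u_i)\le G_i(\bar y_i)$, and equality holds by the definition of $G_i$.
\end{proof}

\subsection{Clean Data}

We can now state the main result.

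\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $f$ be attainable in the mean. Let $(u^n,q^n)$ be generated by \eqref{eq:pd} from any $q^0$, and set
\[
\omega_n=\inf_{q\in\cH}\Big(\Phi(q)+\frac{\|q-q^0\|^2}n\Big).
\]
Then $\omega_n\to0$, and for all $n\ge1$
\begin{equation}\label{eq:main}
\Phi(q^n)+\|Ku^n-\bar y\|^2+n\|q^n-q^{n-1}\|^2+\frac{\|q^n-q^0\|^2}n\le C\omega_n ,
\end{equation}
where $C$ depends only on $W$. For every generalized stationary solution $\bar u$,
\[
Ku^n\to K\bar u,\qquad Qq^n\to\bar d,\qquad J(u_i^n)\to J(\bar u_i),\qquad \|r^n\|=o(n^{-1/2}),
\]
where the first two limits hold in norm. The sequence $(u^n)$ is bounded, and all its weak-$*$ cluster points are generalized stationary solutions. If $\bar u$ is unique, in particular if all $K_i$ are injective, then the whole sequence converges weak-$*$ to $\bar u$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:inf} gives $\omega_n\to0$. To get \eqref{eq:main}, apply Propositions \ref{prop:first} and \ref{prop:second} with $\eta=0$, divide by $n$ and take the infimum over $z$. This also yields the limits of $Ku^n$ and $Qq^n$ and, by \eqref{eq:res}, the rate for $r^n$. By \eqref{eq:e} we have $Pe^n=-P\delta^n$. Hence
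\[
\|q^n\|\,\|Pe^n\|\le C\big(\|q^0\|+\sqrt{n\omega_n}\big)\sqrt{\omega_n/n}\to0,
\]
and Lemma \ref{lem:primal} applies. Finally, a bounded sequence with only one weak-$*$ cluster point converges to it.
\end{proof}

The hypothesis on the data cannot be weakened.

\begin{corollary}\label{cor:nec}
Arbitrary data $f\in\cH$ are attainable in the mean if and only if $r^n\to0$ and the energies $\|Ku^n\|^2+\cJ(u^n)$ have a bounded subsequence. If every $K_i(\operatorname{dom}J)$ is dense in $\cY$, then $r^n\to0$ for all $f$. In that case the energies tend to infinity whenever \eqref{eq:att} fails.
\end{corollary}

\begin{proof}
One implication is Theorem \ref{thm:main}. For the other, a subsequence of bounded energy has a weak-$*$ cluster point $v$ with $\cJ(v)<\infty$. Since $Pr^n=P(f-Ku^n)$, it satisfies $PKv=Pf$.

Under the density assumption, $f$ lies within any distance $\eta>0$ of data that are attainable in the mean. Proposition \ref{prop:second}, applied to those data, gives $\limsup\|\delta^n\|^2\le C_0\eta^2$. Hence $r^n=W\delta^n\to0$.
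\end{proof}

Next we show that $\omega_n$ determines the algebraic rates of $\Phi(q^n)$ below $1/n$, and we specialize to the hypothesis of \cite{MBBS}.

\begin{corollary}\label{cor:rates}
Under the assumptions of Theorem \ref{thm:main} the following hold.
\begin{itemize}
\item[(i)] For $0<s<1$, we have $\Phi(q^n)=O(n^{-s})$ if and only if $\omega_n=O(n^{-s})$.
\item[(ii)] If there is no stationary solution, then $\|q^n\|\to\infty$.
\item[(iii)] If $(\bar u,\bar q)$ is stationary, then $\omega_n\le\|\bar q-q^0\|^2/n$ and
\[
\Phi(q^n)=o(n^{-1}),\qquad \|Ku^n-K\bar u\|=o(n^{-1/2}),\qquad \|r^n\|=o(n^{-1}).
\]
The whole sequence $q^n$ converges weakly to some $q$, and $(u,q)$ is stationary for every weak-$*$ cluster point $u$ of $(u^n)$.
\end{itemize}
\end{corollary}

\begin{proof}
For $1\le m<n$, restart the iteration at $x^m$ and apply Proposition \ref{prop:second} with $z=x^m$. This gives
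\begin{equation}\label{eq:restart}
\varphi(x^n)+\|e^n\|^2+(n-m)\|\delta^n\|^2\le C_0\varphi(x^m).
\end{equation}

(i) Suppose $\Phi(q^n)=O(n^{-s})$. With $m=\lfloor n/2\rfloor$ we get $\|\delta^n\|=O(n^{-(1+s)/2})$, and hence $\|q^n-q^0\|^2=O(n^{1-s})$. Now take $q=q^n$ in the definition of $\omega_n$. The converse is \eqref{eq:main}.

(ii) Every weak cluster point of $(q^n)$ is a zero of $\Phi$, by lower semicontinuity. By Proposition \ref{prop:inf} there is no such zero.

(iii) Take $q=\bar q$ in the definition of $\omega_n$. Proposition \ref{prop:first} with $z=\bar q-\bar d$ shows that $\sum_k\varphi(x^k)<\infty$. Thus the minimum of $\varphi(x^m)$ over $n/4\le m\le n/2$ is $o(1/n)$, and \eqref{eq:restart} gives the rates. Each zero of $\varphi$ is a fixed point of the nonexpansive map $\prox_\psi\circ W$, so its distance to $x^n$ is nonincreasing. All weak cluster points of $(x^n)$ are zeros of $\varphi$. Opial's lemma (cf.\ \cite{BC}) gives weak convergence, and Proposition \ref{prop:inf} gives stationarity.
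\end{proof}

In case (iii), estimate \eqref{eq:main} bounds the Bregman distance, the squared data error and $n\|r^n\|^2$ by $C\|\bar q-q^0\|^2/n$. By Proposition \ref{prop:lower}, each of these bounds is sharp up to a constant, for every primitive $W$ with $M\ge2$.

\begin{corollary}\label{cor:exact}
Let all $K_i$ equal one injective operator, and let $f=Ku^\dagger$ with $\cJ(u^\dagger)<\infty$. Then $u^n$ converges weak-$*$ to $u^\dagger$ if and only if
\[
J\Big(\sum_i\pi_iu_i^\dagger\Big)=\sum_i\pi_iJ(u_i^\dagger).
\]
This holds whenever the channels $u_i^\dagger$ have a joint subgradient in $\cU^*$.
\end{corollary}

\begin{proof}
The limit is $u^\dagger$ exactly when $(f,0)$ solves \eqref{eq:vi}. By injectivity, this means that $u^\dagger$ minimizes $\cJ$ among all images with the same mean. By convexity the minimum is $J(\sum_i\pi_iu_i^\dagger)$. For a joint subgradient, averaging the subgradient inequalities gives $J(\sum_i\pi_iu_i^\dagger)\ge\cJ(u^\dagger)$.
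\end{proof}

\begin{example}
Consider TV denoising on $\cU=\cY=L^2(0,1)$ with $f_i(x)=c_ix$ and $c_i>0$. Theorem \ref{thm:main} and Corollary \ref{cor:exact} give $u^n\to f$ in $L^2$ and $J(u_i^n)\to J(f_i)$. There is no stationary solution. Indeed, a subgradient at $f_i$ would have the form $-g'$ with $g\in H_0^1(0,1)$ and $g\equiv1$.
\end{example}

\subsection{Noisy Data}

The stopping condition in \cite[section 5.3]{MBBS} involves the unknown solution. We use a computable rule instead. For $M=1$ it is the discrepancy principle, which is analyzed in \cite{FLR} for every threshold $\tau>1$.

\begin{theorem}\label{thm:noise}
Assume (A1)--(A3), let $f$ be attainable in the mean, and fix $q^0$ and $\tau\ge\sqrt{2C_0}$. Run \eqref{eq:pd} with data $f+\nu$, where $\|\nu\|\le\eta$ and $\eta>0$. Then there is a first index $n_*\ge1$ with $\|q^{n_*}-q^{n_*-1}\|\le\tau\eta$, and
\[
\Phi(q^{n_*})+\|Ku^{n_*}-\bar y\|^2\le C\Big(\eta^2+\inf_q\big(\Phi(q)+\eta\|q-q^0\|\big)\Big),
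\]
where $C$ depends only on $W$ and $\tau$. As $\eta\to0$ the right-hand side tends to zero, and it is $O(\eta)$ if a stationary solution exists for $f$. Along any sequence $\eta\to0$, the stopped iterates satisfy the conclusions of Lemma \ref{lem:primal}.
\end{theorem}

\begin{proof}
Fix $z$ with $\varphi(z)<\infty$, and put $\rho=\|x^0-z\|$ and $\Lambda=\varphi(z)+\eta\rho+\eta^2$. If $\|\delta^n\|>\tau\eta$, then Proposition \ref{prop:second} gives $n^2\eta^2\le\rho^2+n\varphi(z)$, and hence $n\eta^2\le\eta\rho+\varphi(z)$. So $n_*$ exists and $n_*\eta^2\le\Lambda$.

Let $n=n_*$. Then $\eta^2R\le3\Lambda^2$, and Proposition \ref{prop:first} gives $\eta\|x^n-z\|\le C\Lambda$. By \eqref{eq:e} and \eqref{eq:gap},
\[
\psi(x^n)-\psi(z)\le\langle e^n,x^n-z\rangle
\le(1+\tau)\eta\|x^n-z\|-\mu\|Qx^n\|^2+2\|Qx^n\|\,\|Qz\| .
\]
Young's inequality yields $\varphi(x^n)\le C\Lambda$. Using \eqref{eq:e} again, we obtain
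\[
\varphi(x^n)+\|e^n\|^2+\eta\|q^n-q^0\|\le C\Lambda,\qquad \|Pe^n\|\le(1+\tau)\eta .
\]
Now take the infimum over $z$. By Proposition \ref{prop:inf} it tends to zero with $\eta$, and it is $O(\eta)$ if $\Phi$ has a zero. In particular $\|q^n\|\,\|Pe^n\|\to0$, so Lemma \ref{lem:primal} applies.
\end{proof}

\section{Different Operators and Infimal Convolutions}\label{sec:variants}

We turn to the two schemes for which no convergence theorem is given in \cite{MBBS}. All spaces are now finite-dimensional, $W$ satisfies (A3), and $p^0=0$.

\subsection{Color Bregman Iteration with Different Operators}

Let $\cU=\R^N$ and $A_i=K_i^*K_i$. For injective $K_i$, each step of \eqref{eq:orig} is a strongly convex problem and has a unique solution.

\begin{theorem}\label{thm:iff}
For injective $K_1,\dots,K_M$ the following are equivalent.
\begin{itemize}
\item[(a)] The matrices $A_i$ are scalar multiples of one another.
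\item[(b)] For every norm $J$ and every $u^\dagger$ whose channels have a joint subgradient, the iterates \eqref{eq:orig} with $f=Ku^\dagger$ converge to $u^\dagger$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $A_i=c_iA_1$. Since $c_i>0$, we have $\partial J(c_iv)=\partial J(v)$. Thus the images $c_iu_i^k$ are the iterates for the common operator $K_1$ and the exact solution $(c_iu_i^\dagger)_i$. Corollary \ref{cor:exact} gives (b).

Conversely, suppose that $A_j^{-1}A_1$ is not a multiple of the identity. Then there is a vector $a$ such that $a$ and $b=-(\pi_1/\pi_j)A_j^{-1}A_1a$ are linearly independent. Let $J$ be the $\ell^1$ norm of the coordinates in a basis containing $a$ and $b$. For $\varepsilon>0$ put $u_1^\dagger=\varepsilon a$ and $u_j^\dagger=\varepsilon b$, and let the other channels vanish. The sum of the coordinates is a joint subgradient.

Since $\sum_i\pi_iK_i^*f_i=0$, the sums $\sum_{l<k}W^lK^*f$ are $O(\varepsilon)$ uniformly in $k$. For small $\varepsilon$ their channels lie in the dual unit ball $\partial J(0)$. These sums are then the iterates $p^k$, and $u^k=0$ for all $k\ge1$.
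\end{proof}

For a particular regularization, other families of operators can be admissible. The next result uses the familiar link between diagonal dominance and $\ell^1$ contraction.

\begin{proposition}\label{prop:dd}
Let $J=\|\cdot\|_1$, and let every $A_i$ be strictly diagonally dominant. Then \eqref{eq:orig} converges to one of its stationary solutions for all $f$. If $f=Ku^\dagger$ and the $u_i^\dagger$ have a joint subgradient, then $u^k\to u^\dagger$.
\end{proposition}

\begin{proof}
The map $p^k\mapsto p^{k+1}$ is a continuous self-map of $[-1,1]^{NM}$. By Brouwer's theorem, \eqref{eq:orig} has a stationary solution. Let $(\bar u,\bar p)$ be any one. The vectors $y=p_i^{k+1}-\bar p_i$ and $v=u_i^{k+1}-\bar u_i$ satisfy $y(j)v(j)\ge0$ for all $j$. Separating the diagonal of $A_i$, we find
\[
\|y\|_1+\varepsilon\|v\|_1\le\|y+A_iv\|_1\le\sum_lw_{il}\|p_l^k-\bar p_l\|_1,
\]
where $\varepsilon>0$ is the smallest margin of diagonal dominance. Multiplying by $\pi_i$ and summing over $i$ and $k$ shows that $\sum_k\|u^k-\bar u\|_1<\infty$. Thus $p^{k+1}-\bar p$ differs from $W(p^k-\bar p)$ by a summable sequence. As the powers of $W$ converge, so does $p^k$, and the limit is a fixed point. Under the last hypothesis we may take $\bar u=u^\dagger$.
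\end{proof}

In general, however, \eqref{eq:orig} need not converge at all.

\begin{example}\label{ex:cycle}
Let $M=N=3$, $J=\|\cdot\|_1$ and $w_{ij}=\frac13$. Choose $K_1$ and $u_1^\dagger$ with
\[
A_1^{-1}=\begin{pmatrix}114&43&-7\\43&26&-5\\-7&-5&1\end{pmatrix},\qquad
u_1^\dagger=\big(120,\tfrac13,\tfrac13\big).
\]
This matrix is positive definite, since it is the sum of $vv^T$ over $v=(-7,-5,1)$, $(8,1,0)$, $(1,0,0)$. Define the other two channels by cyclic permutation of the coordinates, and let $f=Ku^\dagger$. The vector $\mathbf 1=(1,1,1)$ is a joint subgradient, so $u^\dagger$ is stationary.

By symmetry $(Wp^k)_i=t_k\mathbf 1$, where $t_k$ is the mean of the entries of $p_1^k$. The iteration reduces to
\[
u_1^{k+1}=u_1^\dagger-A_1^{-1}(p_1^{k+1}-t_k\mathbf 1),\qquad p_1^{k+1}\in\partial\|u_1^{k+1}\|_1 .
\]
Substitution verifies the following steps:
\[
\begin{array}{c|c|c|c}
t_k&p_1^{k+1}&u_1^{k+1}&t_{k+1}\\\hline
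0&(1,-1,1)&(56,\,-35/3,\,4/3)&1/3\\
1/3&(1,-1,-1)&(92,\,-1/3,\,-1/3)&-1/3\\
-1/3&(1,-1,1)&(6,\,-33,\,5)&1/3
\end{array}
\]
The iterates enter a cycle of length two. All entries of $u^k$ are nonzero, so the same sign patterns, and hence a cycle, occur after small perturbations of $K$, $f$ and the weights.
\end{example}

\subsection{Infimal Convolution Bregman Iteration}

The second scheme of \cite{MBBS} is designed for common edges of opposite direction. Consider denoising with $J(u)=\|Du\|_1$ on $\R^3$, two channels and $w_{12}=w_{21}=w$. For $\{i,j\}=\{1,2\}$, the iterate $u_i^{k+1}$ minimizes
\[
\tfrac12\|u-f_i\|^2+(1-w)D_J^{p_i^k}(u,u_i^k)
+w\big[D_J^{p_j^k}(\cdot,u_j^k)\,\square\,D_J^{-p_j^k}(\cdot,-u_j^k)\big](u).
\]
Write $p_i^k=D^Tz_i^k$. Since $D$ is onto, \cite[Lemma 3.6]{MBBS} shows that the infimal convolution equals $\sum_{l=1}^2(1-|z_j^k(l)|)\,|Du(l)|$. The subgradients are updated through the optimality condition
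\begin{equation}\label{eq:icb}
f_i-u_i^{k+1}=D^T\theta_i,\qquad
\theta_i=(1-w)(z_i^{k+1}-z_i^k)+w(1-|z_j^k|)\,\sigma_i .
\end{equation}
Here products are taken entrywise, and $z_i^{k+1}$ and $\sigma_i$ are subgradients of $\|\cdot\|_1$ at $Du_i^{k+1}$. The first step is ordinary TV denoising. There we make the standard choice $p^1=f-u^1$, that is, $z_i^1=\sigma_i$.

\begin{theorem}\label{thm:icb}
For each $0<w\le\frac23$ there is $b_*>0$ with the following property. Let
\[
Df_1=(a_1,-wb_1),\qquad Df_2=(-wb_2,a_2),\qquad a_1,a_2>2,\quad 0<b_1<b_2<b_* .
\]
Then \eqref{eq:icb} has a stationary solution with $u=f$. Nevertheless, the iteration with $p^0=0$ and $p^1=f-u^1$ is uniquely determined, and $(u^k)$ does not converge.
\end{theorem}

\begin{proof}
The stationary solution has $z_1=(1,-1)=-z_2$. Set
\[
\gamma=\frac w{2(1-w)}\in(0,1],\quad \varrho=\sqrt{1+\gamma^2},\quad
m=\Big\lceil\frac{4}{\arctan\gamma}\Big\rceil,\quad b_*=\frac1{1+2\varrho^{m+1}} .
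\]

\emph{Reduction to a planar map.} We claim that $z_1^k=(1,x^k)$ and $z_2^k=(y^k,1)$ for $k\ge1$, with scalars $x^k$ and $y^k$. Note that $DD^T=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$. The first step is solved by $x^1=(1-wb_1)/2$ and $y^1=(1-wb_2)/2$. Given $(x,y)$, put
\begin{equation}\label{eq:planar}
s=1-|x|-b_2,\quad t=1-|y|-b_1,\qquad x'=\Pi(x+\gamma t),\quad y'=\Pi(y+\gamma s),
\end{equation}
where $\Pi$ is the projection onto $[-1,1]$. The choice $\theta_1=\big(w(1-|y|),\,(1-w)(x'-x)\big)$ gives
\[
Du_1^{k+1}(1)\ge a_1-2>0,\qquad Du_1^{k+1}(2)=2(1-w)(x+\gamma t-x').
\]
Hence \eqref{eq:icb} holds with $z_1^{k+1}=\sigma_1=(1,x')$. The minimizer is unique, and so is $\theta_1$. The positive first jump forces $z_1^{k+1}(1)=1$, and $\theta_1(2)$ determines $z_1^{k+1}(2)$ because $|z_2^k(2)|=1$. The second channel is symmetric. This proves the claim, the recursion \eqref{eq:planar} and uniqueness. Moreover,
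\[
u_1^{k+1}(1)-f_1(1)=w(t^k+b_1),\qquad f_2(3)-u_2^{k+1}(3)=w(s^k+b_2).
\]
It therefore suffices to show that $(s^k,t^k)$ does not converge.

\emph{The transient.} Initially $x,y>0$ and $0<s<t$. In such a state $x',y'>0$ and $t'=t-\gamma s>0$. If also $s'>0$, then $t'-s'=(1+\gamma)(t-s)$. This cannot continue forever, so we reach a state with $x,y>0$ and $s\le0<t$.

After one further step $s<0$. As long as $t\ge0$, the value $x$ does not decrease, so $s$ stays below a fixed negative number. Thus $y$ decreases by at least a fixed amount per step, unless it reaches $-1$. We therefore arrive at a first state with $t<0$. Since $y$ has decreased from a value below $1-b_1$, this state satisfies
\[
x>0>y,\qquad (s,t)\in[-b_2,0)\times[-b_1,0).
\]

\emph{Trapping.} As long as the resulting values satisfy $s<1-b_2$ and $t<1-b_1$, the signs $x>0>y$ persist and \eqref{eq:planar} is the map
\[
\mathcal T(s,t)=\big(\max\{s-\gamma t,-b_2\},\ \max\{t+\gamma s,-b_1\}\big).
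\]
Write $\zeta=s+\mathrm it$. The map $\mathcal T$ multiplies by $1+\mathrm i\gamma$ and then projects onto a quadrant containing $0$. Hence
\begin{equation}\label{eq:expand}
\min\{b_1,\varrho|\zeta|\}\le|\mathcal T\zeta|\le\varrho|\zeta| .
\end{equation}
Consider the $\mathcal T$-orbit of the state reached above. A passage from $s\le0$ to $s>0$ requires $t<0$, so it starts at a point with $|\zeta|\le2b_2$. Consecutive points with $s>0$ differ exactly by the factor $1+\mathrm i\gamma$. As this factor rotates by $\arctan\gamma$, at most $m$ such points occur in a row. From a point with $s\le0$, the value $t$ does not increase. It follows that
\[
s,t\le2b_2\varrho^{m+1}<1-b_2<1-b_1
\]
along the whole orbit. The orbit therefore coincides with that of \eqref{eq:planar}.

\emph{Nonconvergence.} The orbit starts at $\zeta\ne0$, so by \eqref{eq:expand} it stays away from $0$. A limit would be a fixed point of $\mathcal T$. At a fixed point, the first component forces $t\ge0$. The second then forces $s=0$, and the first in turn forces $t=0$. So there is no limit.
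\end{proof}

\section{Conclusions and Further Extensions}\label{sec:concl}

Under (A1)--(A3), the primal-dual color Bregman iteration converges in the sense of Theorem \ref{thm:main} exactly when the data are attainable in the mean. The source condition, the symmetry of the weights and the compactness assumption of \cite{MBBS} are all unnecessary. The original scheme with different operators and the infimal convolution scheme admit no equally general theorem. Three questions remain.
\begin{itemize}
\item Theorem \ref{thm:noise} needs a threshold depending on $W$. We have not shown that every $\tau>1$ suffices, as it does for one channel.
\item Guided reconstruction, as in \cite{LHB}, corresponds to triangular weight matrices. These are reducible and are not covered here.
\item It would be useful to find an analogue of Proposition \ref{prop:dd} for TV, and conditions on the data under which the infimal convolution scheme converges.
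\end{itemize}

\end{document}
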